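\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\def\Pr{\mathbf{Pr}}
\newcommand{\Xn}{\overline{X}_n(p)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Convergence of Power Mean Estimation in Monte-Carlo Tree Search:\\
A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Power-UCT, the variant of Monte-Carlo Tree Search that backs up values with a power mean of order $p$. Its main theorem asserts that the failure probability at the root tends to zero, and that the bias after $n$ simulations is $\mathcal{O}(KD(\log n/n)^{1/p}+K^D(1/n)^{1/p})$ on a tree of depth $D$ and branching factor $K$. We give an elementary proof of the first assertion, for every exploration constant. The second assertion is false as stated: on a tree of depth two with one random leaf, the bias is at least a negative power of $\log n$. We prove the asserted bound under the concentration assumption on which the original argument relies. Without that assumption, we show that the worst-case rate is a negative power of the $(D-1)$-fold iterated logarithm of $n$. The upper bounds rest on two short deterministic lemmas and one martingale computation.
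\end{abstract}

\section{Introduction}

Monte-Carlo Tree Search (MCTS) plans by sending simulations down a tree and passing their payoffs back to the root. In the UCT algorithm \citep{ks06,ksw06}, each node chooses a child with the UCB1 rule \citep{auer02} and is valued by the average of its children. \citet{dam19} replace this average by a power mean of order $p\ge1$, obtaining Power-UCT. Their main result (Theorem~7 there) concerns a tree of depth $D$ and branching factor $K$ whose leaves give random payoffs in $[0,1]$. It asserts that the probability of returning a suboptimal action tends to zero, and that the root estimate $\Xn$ and the optimal value $\mu^*$ satisfy
\begin{equation}\label{claim}
\big|\E[\Xn]-\mu^*\big|=\mathcal{O}\Big(KD\,(\log n/n)^{1/p}+K^D(1/n)^{1/p}\Big).
\end{equation}
Their proof tries to carry an exponential concentration inequality from the children of a node to the node itself. This step is known to be incomplete \citep{shah20,dam24}.

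In this paper, we remove that step. We fix the sequences of leaf payoffs and argue deterministically: once the estimates of the children stay close to their limits, the estimate of the parent does so too, after an exponentially longer wait. We also show that this wait really occurs. Consequently \emph{the bound \eqref{claim} is false in general, and the theorem cannot be proved at its stated strength}. We make three contributions:
\begin{enumerate}
\item We give a short proof that the failure probability vanishes, with no additional hypothesis, and a short proof of \eqref{claim} when the concentration assumption of \citet{dam19} holds at the nodes of the tree;
\item We refute \eqref{claim} without that assumption, for all $K,D\ge2$, all $p\ge1$ and all exploration constants;
\item We determine the rate that replaces \eqref{claim}, up to the value of its exponent.
\end{enumerate}
We use no lemma from earlier analyses of bandits or MCTS. After reviewing related work, we fix the setting and describe the backup. We then state the convergence results and construct the counterexamples. The proofs of the auxiliary results are in the Appendix.

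\section{Related Work}

\citet{dam19} adapt the analysis of UCT by \citet{ksw06}, through six preliminary theorems and seven lemmas. \citet{shah20} point out that the concentration step for UCT uses a conditional independence that does not hold. They switch to a polynomial exploration bonus and propagate polynomial tail bounds up the tree. \citet{dam24} note that Power-UCT inherits the gap, and extend the polynomial bonus analysis to power means. Both works change the algorithm, whereas we keep the logarithmic bonus.

Our upper bounds build on known ideas. Lemma~\ref{count} is a pathwise form of the counting argument of \citet{auer02}. \citet{fan22} analyze UCB on a single bandit along sample paths, by the strong law of large numbers. For UCT with deterministic payoffs, \citet{li26} prove logarithmic regret by induction on the depth.

Our main counterexample combines two earlier observations. \citet{audibert09} show that the regret of UCB has only polynomial tails, because the best arm may begin with a run of poor payoffs. \citet{coquelin07} give a deterministic chain on which the time UCT needs to find the best leaf is a tower of exponentials; \citet{orseau24} correct the proof. That delay is a constant for a fixed tree, so it does not contradict an asymptotic rate. We use their chain argument with a random leaf at the end of the chain, which makes the delay unbounded and very heavy-tailed. We know of no earlier refutation of the asymptotic rate \eqref{claim}.

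\section{Background}

We describe in turn the tree, the selection rule and the power mean.

\subsection{Monte-Carlo Tree Search}

We use the setting in which \citet{dam19} analyze their algorithm. The tree is given, has depth $D\ge1$, and every internal node has $K\ge2$ children and is a maximizing node. Each simulation descends from the root to a leaf. The $s$-th visit to leaf $\ell$ yields the payoff $X_{\ell,s}\in[0,1]$. All payoffs are independent, and those of leaf $\ell$ have a common law with mean $\mu_\ell$.

The value $\mu_v$ of a node $v$ is the largest mean of a leaf below it, and $\mu^*$ is the value of the root. Let $\Delta$ be the smallest positive number of the form $\mu^*-\mu_\ell$, with $\Delta=1$ if there is none. An \emph{exit} is a node of value less than $\mu^*$ whose parent has value $\mu^*$, and $J$ is the number of exits. If the best leaf is unique, then $J=(K-1)D$. We write $W_n$ for the number of simulations, among the first $n$, that end at a suboptimal leaf. Each of these passes through an exit.

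Constants hidden in $\mathcal{O}(\cdot)$ may depend on the tree, its payoff laws and the parameters of the algorithm, but not on $n$. This is the weakest reading of \eqref{claim}; Section~\ref{needle} shows that a reading uniform in the depth fails even for deterministic payoffs. Iterated logarithms are denoted by $L_0(n)=n$ and $L_{k+1}(n)=\log L_k(n)$, and $f^{\circ k}$ is the $k$-fold composition of $f$.

\subsection{Upper Confidence Bound for Trees}

Let $V_u(s)\in[0,1]$ be the estimate held by node $u$ after $s$ visits \emph{to $u$}. For a child $i$ of $v$, let $T_i(t)$ count how many of the first $t$ visits to $v$ continue to $i$. Visit $t+1$ to $v$ continues to an unvisited child if there is one. Otherwise it continues to a child that maximizes the index
\begin{equation}\label{index}
V_i(T_i(t))+C\sqrt{\frac{\log t}{T_i(t)}},
\end{equation}
where $C>0$ is the exploration constant. Ties are broken in a fixed order.

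\subsection{Power Mean}

Fix $1\le p<\infty$ and weights $w_i\ge0$ that sum to one. The power mean of numbers $x_i\ge0$ is $\mathrm{M}_p=(\sum_i w_ix_i^p)^{1/p}$. It is nondecreasing in each $x_i$, and it lies between $\sum_iw_ix_i$ and $\max_ix_i$. By Minkowski's inequality, for every $\mu\ge0$,
\begin{equation}\label{mink}
|\mathrm{M}_p-\mu|\le\Big(\sum_iw_i|x_i-\mu|^p\Big)^{1/p}.
\end{equation}

\section{Power Mean Backup}

In Power-UCT, the estimate $V_\ell(s)$ of a leaf is the average of its first $s$ payoffs. The estimate of an internal node $v$ is given by
\begin{equation}\label{backup}
t\,V_v(t)^p=\sum_{i\text{ child of }v}T_i(t)\,V_i(T_i(t))^p .
\end{equation}
Unvisited nodes are left out of all such sums. The case $p=1$ is UCT. The sequence $(V_v(s))_{s\ge1}$ depends only on the payoff sequences below $v$, and we define it for every $s$ by running the algorithm with $v$ as its root.

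The estimate of the root after $n$ simulations is $\Xn$. For $n\ge K$, the algorithm returns a child $I_n$ of the root with the largest current estimate. The \emph{failure probability} is $F_n=\Pr(\mu_{I_n}<\mu^*)$.

The backup \eqref{backup} telescopes. If leaf $\ell$ is reached $N_\ell$ times in the first $n$ simulations, then
\begin{equation}\label{flat}
\Xn=\Big(\sum_\ell\frac{N_\ell}{n}\,V_\ell(N_\ell)^p\Big)^{1/p}.
\end{equation}
Thus the root holds a single power mean of the leaf averages, and its bias can be bounded without induction.

\section{Theoretical Analysis}

Our main result is Theorem~\ref{main}. We start with two deterministic lemmas about a single node. Theorem~\ref{consistent} deduces from them that the failure probability vanishes. Theorem~\ref{bias} reduces the bias to $\E[W_n]$. Theorems~\ref{conditional} and~\ref{tail} bound $\E[W_n]$ with and without the concentration assumption.

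\begin{definition}
Let $\epsilon>0$ and $m,z\ge1$. A node $u$ is \emph{$(\epsilon,m)$-accurate} if $|V_u(s)-\mu_u|\le\epsilon$ for all $s\ge m$. It is \emph{$(\epsilon,z)$-safe} if
\begin{align}
V_u(s)&\le\mu_u+\epsilon&&\text{for all }s\ge z,\label{safeA}\\
V_u(s)+C\sqrt{(\log z)/s}&\ge\mu_u-\epsilon&&\text{for all }s\ge1.\label{safeB}
\end{align}
\end{definition}

Both properties persist when $\epsilon$, $m$ or $z$ increases. Put $c=\max(1,C^{-2})$. If $z\ge e^{cm}$, then $z\ge m$ and the bonus in \eqref{safeB} is at least $1$ for $s<m$. Therefore
\begin{equation}\label{implies}
\text{every $(\epsilon,m)$-accurate node is $(\epsilon,e^{cm})$-safe.}
\end{equation}
The first lemma limits the visits to a poor child.

\begin{lemma}\label{count}
If all children of $v$ are $(\epsilon,z)$-safe, then every child $i$ with $\mu_i\le\mu_v-3\epsilon$ satisfies
$T_i(n)\le z+1+C^2\epsilon^{-2}\log n$ for all $n\ge1$.
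\end{lemma}

Let $Z$ be the least integer $z\ge1$ for which all nodes other than the root are $(\Delta/3,z)$-safe, with $Z=\infty$ if there is none. Summing Lemma~\ref{count} over the exits gives
\begin{equation}\label{waste}
W_n\le J\big(Z+1+9C^2\Delta^{-2}\log n\big).
\end{equation}
The second lemma takes the place of the propagation of concentration inequalities.

\begin{lemma}\label{step}
Let $\epsilon>0$, and let $a\ge c$ be sufficiently large in terms of $\epsilon,K,C,p$ only. If $m\ge1$ and all children of $v$ are $(\epsilon,m)$-accurate, then $v$ is $(5\epsilon,e^{am})$-accurate. Moreover, $T_i(n)\ge m$ for every child $i$ and all $n\ge e^{am}$.
\end{lemma}

Together with the strong law of large numbers at the leaves, this already gives convergence.

\begin{theorem}[Convergence of Failure Probability]\label{consistent}
Almost surely, $V_u(s)\to\mu_u$ for every node $u$, and $I_n$ is optimal for all large $n$. In particular, $F_n\to0$.
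\end{theorem}

Next, we use \eqref{flat} to control the bias.

\begin{theorem}\label{bias}
There is a constant $b\ge0$, depending only on $p$ and the leaf means and equal to zero for $p=1$, such that for all $n\ge1$
\[
-\frac{\E[W_n]}{n}\le\E[\Xn]-\mu^*\le bK^D\,\frac{1+\log n}{n}.
\]
\end{theorem}

By Theorem~\ref{consistent} and \eqref{implies}, $Z$ is almost surely finite. So $W_n$ grows at most logarithmically along almost every run, and what remains is to bound the tail of $Z$. We first do so under the concentration part of Assumption~1 of \citet{dam19}. Their bonus is $2C_0\sqrt{(\log t)/s}$, and they require that a deviation of $C_0\sqrt{\log(1/\delta)/s}$ in either direction has probability at most $\delta$. With $C=2C_0$, this reads as follows.

\begin{assumption}\label{conc}
There is an $s_0$ such that, for every node $u$ other than the root, all $s>s_0$, all $x>0$ and both signs,
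\[
\Pr\big(\pm(V_u(s)-\E[V_u(s)])\ge x\big)\le\exp(-4sx^2/C^2).
\]
\end{assumption}

Recall Hoeffding's inequality \citep{hoeffding63}: for an average of $s$ independent variables in $[0,1]$, each of these two probabilities is at most $\exp(-2sx^2)$. Hence Assumption~\ref{conc} holds when $D=1$ and $C\ge\sqrt2$. It also holds trivially, at any depth, when the payoffs are deterministic.

\begin{theorem}\label{conditional}
Under Assumption~\ref{conc}, $\E[Z]<\infty$. Hence $\E[W_n]\le9C^2\Delta^{-2}J\log n+\mathcal{O}(1)$.
\end{theorem}

Without the assumption, we apply Lemma~\ref{step} once per level.

\begin{theorem}\label{tail}
There is an $\alpha>0$, depending only on $K,D,C,p,\Delta$, such that $F_n$ and $\E[W_n]/n$ are both $\mathcal{O}(L_{D-1}(n)^{-\alpha})$.
\end{theorem}

We can now state the corrected form of the theorem of \citet{dam19}.

\begin{theorem}[Main Result]\label{main}
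Run Power-UCT with any $C>0$ and $1\le p<\infty$ on a tree of depth $D$ and branching factor $K$ with leaf payoffs in $[0,1]$.
\begin{enumerate}
\item[(i)] The failure probability and the bias at the root tend to zero. Both are $\mathcal{O}(L_{D-1}(n)^{-\alpha})$ for some $\alpha>0$.
\item[(ii)] Under Assumption~\ref{conc}, the bound \eqref{claim} holds. More precisely, for some $B$ independent of $n$,
\[
\big|\E[\Xn]-\mu^*\big|\le\frac{9C^2}{\Delta^2}\,J\Big(\frac{\log n}{n}\Big)^{1/p}+BK^D\Big(\frac1n\Big)^{1/p},
\]
where $J\le KD$ if the best leaf is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{bias} and~\ref{tail}, since we may take $\alpha<1$. For part (ii), Theorems~\ref{bias} and~\ref{conditional} give
\[
\mu^*-\E[\Xn]\le9C^2\Delta^{-2}J\,\frac{\log n}{n}+\mathcal{O}(1/n),
\]
and $x\le x^{1/p}$ on $[0,1]$. In the other direction, the upper bound of Theorem~\ref{bias} is zero if $p=1$. If $p>1$, it is absorbed by the second term, because $(1+\log n)/n=\mathcal{O}(n^{-1/p})$.
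\end{proof}

\section{Counterexamples}

Two questions remain. Can Assumption~\ref{conc} be dropped from part (ii), as \citet{dam19} assert? Can $B$ be chosen independently of the depth? The answer to both is no.

\subsection{Coin Tree}

Fix $K,D\ge2$ and a path $v_D,v_{D-1},\dots,v_0$ from the root $v_D$ to a leaf $v_0$. The leaf $v_0$ pays $0$ or $1$, each with probability $1/2$. For $1\le h\le D$, every leaf that is in the subtree of $v_h$ but not in that of $v_{h-1}$ pays the constant $h/(4D)$. Then $v_0$ is the unique best leaf, $\mu^*=1/2$ and $\Delta=1/4$.

\begin{theorem}[Lower Bound]\label{lower}
Let $C>0$, $1\le p<\infty$ and $\beta=16C^2D^2\log2$. On the coin tree, there is a $c_1>0$ such that for all large $n$
\[
\mu^*-\E[\Xn]\ge c_1L_{D-1}(n)^{-\beta}
\qquad\text{and}\qquad
F_n\ge c_1L_{D-1}(n)^{-\beta}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=16C^2D^2$ and $\varphi(x)=1+\kappa\log x$, an increasing map of $[1,\infty)$ into itself. Fix $n\ge K$, let $m=\lfloor\varphi^{\circ D}(n)\rfloor$, and let $A$ be the event that the first $m$ payoffs of $v_0$ are all $0$. Induction on $k$ gives $\varphi^{\circ k}(n)=\kappa L_k(n)+\mathcal{O}(1)$ for each $k\ge1$. Hence, for some $c_2>0$ and all large $n$,
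\begin{equation}\label{probA}
\Pr(A)=2^{-m}\ge c_2L_{D-1}(n)^{-\beta}.
\end{equation}

We claim that, on $A$, the first $n$ simulations visit $v_0$ at most $m$ times. Suppose that one of them makes visit $m+1$. Let $n_h\ge1$ be the number of visits to $v_h$ up to and including this simulation. Before it, every payoff seen in the subtree of $v_{h-1}$ is at most $(h-1)/(4D)$, and so is the estimate of $v_{h-1}$. If $n_{h-1}\ge2$, this simulation chooses $v_{h-1}$ by the index \eqref{index}, against a sibling whose estimate is $h/(4D)$. This requires
\[
C\sqrt{\frac{\log(n_h-1)}{n_{h-1}-1}}\ge\frac1{4D}.
\]
Thus $n_{h-1}\le\varphi(n_h)$, which also holds if $n_{h-1}=1$. Since $n_D\le n$, we get $m+1=n_0\le\varphi^{\circ D}(n)$, contradicting the choice of $m$.

So on $A$, the leaf $v_0$ pays only zeros during the first $n$ simulations. Then $\Xn\le1/4$, and the estimate of $v_{D-1}$ is smaller than those of its siblings. In particular $F_n\ge\Pr(A)$.

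It remains to check that overestimation outside $A$ cannot cancel this loss. Let $N$ be the number of visits to $v_0$ in the first $n$ simulations, and let $S=\sum_{s\le N}(X_{v_0,s}-1/2)$. The average at $v_0$ is $1/2+S/N$, where we read $0/0$ as $0$. Raising all other leaf averages in \eqref{flat} to $1/2$ and applying \eqref{mink} gives
\[
\Xn\le\frac12+\Big(\frac Nn\Big|\frac SN\Big|^p\Big)^{1/p}\le\frac12+\Big(\frac{|S|}{n}\Big)^{1/p}.
\]
As a process in $n$, $S$ is a martingale started at $0$ with increments bounded by $1/2$, so $\E[S^2]\le n$. By Jensen's inequality, the last term has expectation at most $n^{-1/(2p)}$. Together with $\Xn\le1/4$ on $A$, this yields
\[
\mu^*-\E[\Xn]\ge\tfrac14\Pr(A)-n^{-1/(2p)}.
\]
Since $D\ge2$, the first term dominates by \eqref{probA}.
\end{proof}

Theorem~\ref{lower} contradicts \eqref{claim}, and it shows that only the exponent in Theorem~\ref{main}(i) can be improved. By Theorem~\ref{main}(ii), Assumption~\ref{conc} fails on the coin tree for every $C$, although it holds at the leaves once $C\ge\sqrt2$. So the inductive step of the original proof, which passes the assumption from children to parents, cannot be repaired. For $p=1$, the example also rules out an $\mathcal{O}(\log n/n)$ bias for UCT.

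The example survives changes of convention. If the exploration constant varies with the level, the proof applies with $C$ the largest of the constants. If ties are unwanted, lower the constant payoffs by distinct amounts of at most $1/(8D)$ and multiply $\kappa$ and $\beta$ by $4$. Finally, some formulas of \citet{dam19} apply the power mean to the individual payoffs, so that the estimate of $v_0$ tends to $2^{-1/p}$. In that version the argument on $A$ is unchanged and $\Xn^p\le1/2+S/n$, so the same lower bound holds for $2^{-1/p}-\E[\Xn]$.

\subsection{Needle Tree}\label{needle}

Now let all payoffs be deterministic, so that Assumption~\ref{conc} holds. Below one child $u$ of the root, one leaf pays $1$ and the others pay $0$. All remaining leaves pay $1/2$. Then $\mu^*=1$ and $\Delta=1/2$. Place the payoff $1$ at the leaf that would be discovered last if all leaves below $u$ paid $0$. Finding it takes at least $K^{D-1}$ visits to $u$. If simulation $k$ finds it, the index comparison used above gives $K^{D-1}\le1+4C^2\log k$.

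For large $D$ and $n=\lfloor\exp(K^{D-1}/(8C^2))\rfloor$, the bias is therefore at least $1/2$ in absolute value. At this $n$, the expression inside $\mathcal{O}(\cdot)$ in \eqref{claim} tends to zero as $D\to\infty$. Hence $B$ cannot be a function of $K,C,p$ and $\Delta$ alone.

\section{Conclusion}

We proved the convergence of Power-UCT from the law of large numbers at the leaves and a deterministic argument at each node. The published bias bound follows when the concentration assumption is granted, and it is false in general. The worst-case rate is a negative power of $L_{D-1}(n)$. Our upper and lower bounds have different exponents, and finding the exact exponent for a given tree is left open.

\appendix
\section{Appendix}

We prove the auxiliary results in the order in which they were stated, beginning with the two deterministic lemmas.

\begin{proof}[Proof of Lemma~\ref{count}]
Suppose that visit $t+1\le n$ to $v$ continues to $i$, and that $s=T_i(t)\ge z$. As $i$ has been visited before, the choice is made by the index \eqref{index}. Since $t\ge z$, a child of value $\mu_v$ has index at least $\mu_v-\epsilon$, by \eqref{safeB}. By \eqref{safeA}, the index of $i$ is at most $\mu_v-2\epsilon+C\sqrt{(\log n)/s}$. Hence $s\le C^2\epsilon^{-2}\log n$. So during the first $n$ visits, $i$ is chosen only when its count is at most $\max(z,C^2\epsilon^{-2}\log n)$.
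\end{proof}

\begin{proof}[Proof of Lemma~\ref{step}]
Take $a\ge8c$ so large that every $n\ge e^a$ satisfies
\begin{equation}\label{large}
\frac Kn\big(\sqrt n+1+C^2\epsilon^{-2}\log n\big)\le\epsilon^p
\qquad\text{and}\qquad
\frac nK-1\ge\sqrt n\ge C^2\log n .
\end{equation}
Let $n\ge e^{am}$. Then $\sqrt n\ge e^{cm}\ge m$, so all children are $(\epsilon,\sqrt n)$-safe by \eqref{implies}.

A child $i$ with $\mu_i>\mu_v-3\epsilon$ and $T_i(n)\ge m$ has its estimate within $4\epsilon$ of $\mu_v$. By Lemma~\ref{count} and \eqref{large}, the weights $T_i(n)/n$ of all other children sum to at most $\epsilon^p$. Hence \eqref{mink} gives
\[
|V_v(n)-\mu_v|\le\big((4\epsilon)^p+\epsilon^p\big)^{1/p}\le5\epsilon .
\]

For the second claim, let $k$ be a child chosen most often in the first $n$ visits, and let $t+1$ be the last of these visits that chooses $k$. Then $t\ge T_k(t)\ge n/K-1\ge\sqrt n$. By \eqref{large}, the index of $k$ at this visit is at most $2$. Therefore every child $i$ has bonus at most $2$, which means that
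\[
T_i(n)\ge T_i(t)\ge\frac{C^2}{4}\log t\ge\frac{C^2}{8}\log n\ge\frac{C^2am}{8}\ge m.\qedhere
\]
\end{proof}

Convergence now follows by induction on the height.

\begin{proof}[Proof of Theorem~\ref{consistent}]
The statement $V_u(s)\to\mu_u$ says that, for each $\epsilon>0$, the node $u$ is $(\epsilon,m)$-accurate for some $m$. By the strong law of large numbers, this holds almost surely at all leaves. Lemma~\ref{step} passes it from children to parents, so it holds at every node.

Choose $m$ such that the children of the root are $(\Delta/3,m)$-accurate. By Lemma~\ref{step}, for large $n$ each of them has at least $m$ visits. An optimal child then has estimate at least $\mu^*-\Delta/3$, and a suboptimal one has estimate at most $\mu^*-2\Delta/3$. So $I_n$ is optimal. Bounded convergence gives $F_n\to0$.
\end{proof}

The next proof works directly with the leaves.

\begin{proof}[Proof of Theorem~\ref{bias}]
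Let $S_\ell=\sum_{s\le N_\ell}(X_{\ell,s}-\mu_\ell)$, so that $V_\ell(N_\ell)=\mu_\ell+S_\ell/N_\ell$. The leaf reached by a simulation is determined by the earlier simulations, and its payoff is a fresh draw. Hence $S_\ell$ is a martingale in $n$, and $\E[S_\ell]=0$. The power mean \eqref{flat} is at least the arithmetic mean, so
\[
\E[\Xn]\ge\frac1n\sum_\ell\E[N_\ell\mu_\ell+S_\ell]\ge\mu^*-\frac{\E[W_n]}{n}.
\]

For the upper bound, leaves of mean $0$ pay $0$ almost surely and can be dropped from the sum in \eqref{flat}. In particular, we may assume $\mu^*>0$. The function $y^p$ is bounded on $[0,1]$ and twice continuously differentiable near each $\mu_\ell>0$. So there is a $b_0\ge0$, equal to zero for $p=1$, such that for all the remaining leaves
\begin{equation}\label{taylor}
y^p\le\mu_\ell^p+p\mu_\ell^{p-1}(y-\mu_\ell)+b_0(y-\mu_\ell)^2\qquad(0\le y\le1).
\end{equation}
Consider $S_\ell^2/N_\ell$, read as $0$ before the first visit. A simulation that makes the $s$-th visit to $\ell$ raises the numerator by at most $1$ in conditional expectation, and raises the denominator to $s$. So it raises the ratio by at most $1/s$ in conditional expectation. Summing over the simulations gives
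\[
\E[S_\ell^2/N_\ell]\le\sum_{s=1}^n\frac1s\le1+\log n .
\]
Now put $y=V_\ell(N_\ell)$ in \eqref{taylor}, multiply by $N_\ell/n$, sum over $\ell$ and take expectations. The linear terms are constant multiples of $S_\ell$ and vanish, leaving
\[
\E[\Xn^p]\le(\mu^*)^p+b_0K^D\,\frac{1+\log n}{n}.
\]
By convexity, $\Xn^p\ge(\mu^*)^p+p(\mu^*)^{p-1}(\Xn-\mu^*)$. The claim follows with $b=b_0/(p(\mu^*)^{p-1})$.
\end{proof}

It remains to bound the tail of $Z$, first with the concentration assumption and then without it.

\begin{proof}[Proof of Theorem~\ref{conditional}]
Let $\epsilon=\Delta/3$. By Theorem~\ref{consistent} and bounded convergence, there is an $m>\max(s_0,1)$ with $|\E[V_u(s)]-\mu_u|\le\epsilon/2$ for all nodes $u$ and all $s\ge m$. Let $z\ge e^{cm}$ be an integer, and let $u$ be a node other than the root.

By Assumption~\ref{conc}, condition \eqref{safeA} fails at a given $s\ge z$ with probability at most $e^{-s\epsilon^2/C^2}$. Condition \eqref{safeB} cannot fail at $s<m$, where the bonus is at least $1$. At a given $s\ge m$, it fails with probability at most
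\[
\exp\bigg(-\frac{4s}{C^2}\Big(\frac\epsilon2+C\sqrt{\frac{\log z}{s}}\Big)^2\bigg)\le z^{-4}e^{-s\epsilon^2/C^2}.
\]
Summing over $s$ and $u$ gives $\Pr(Z>z)=\mathcal{O}(z^{-4})$. Hence $\E[Z]<\infty$, and \eqref{waste} gives the bound on $\E[W_n]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
Put $\epsilon_h=5^{h-D+1}\Delta/3$ for $0\le h\le D-1$. Choose $a$ so that Lemma~\ref{step} holds for each $\epsilon_h$, and let $f(x)=e^{ax}$. Let $M\ge1$ be the least integer for which all leaves are $(\epsilon_0,M)$-accurate. By Hoeffding's inequality, for $x\ge1$,
\[
\Pr(M>x)\le2K^D\sum_{s\ge\lfloor x\rfloor}e^{-2s\epsilon_0^2}=\mathcal{O}\big(e^{-2x\epsilon_0^2}\big).
\]
By Lemma~\ref{step}, a node at height $h\le D-1$ above the leaves is $(\epsilon_h,f^{\circ h}(M))$-accurate, and hence $(\Delta/3,f^{\circ(D-1)}(M))$-accurate. Put $R=f^{\circ D}(M)$. Then $Z\le R+1$ by \eqref{implies}. Also, $I_n$ is optimal for $n\ge R$, as in the proof of Theorem~\ref{consistent}. Using \eqref{waste} when $R\le\sqrt n$, and $W_n\le n$ otherwise, we get
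\[
F_n\le\Pr(R>\sqrt n),\qquad\frac{\E[W_n]}{n}\le\Pr(R>\sqrt n)+\mathcal{O}(n^{-1/2}).
\]
The inverse of $f$ is $g(x)=(\log x)/a$. For large $n$ we have $g^{\circ D}(\sqrt n)\ge L_D(n)/(2a)$: this is an equality if $D=1$, and the left side is $L_D(n)/a+\mathcal{O}(1)$ if $D\ge2$. With $\alpha=\epsilon_0^2/a$, it follows that
\[
\Pr(R>\sqrt n)=\Pr\big(M>g^{\circ D}(\sqrt n)\big)=\mathcal{O}\big(e^{-\alpha L_D(n)}\big)=\mathcal{O}\big(L_{D-1}(n)^{-\alpha}\big).
\]
Since $\alpha\le1/9$, this bound also absorbs the term $\mathcal{O}(n^{-1/2})$.
\end{proof}

\end{document}
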